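# When Time Division Is Approximately Optimal in Gaussian Interference Channels with K Source-Destination Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far time division is from capacity on the single-antenna complex Gaussian interference channel with $K$ users and constant, globally known gains. We combine two genie arguments of Tuninetti into one outer bound. We prove that its gap to the time-division region equals the gap of the capacity region, up to multiplicative and additive constants that depend only on $K$. This holds for every channel matrix with nonzero direct gains, at every SNR. It yields an explicit necessary and sufficient condition for time division to be within a bounded gap of capacity. The constants come from a compactness argument and are not computed.

## I. Introduction

The simplest way to operate an interference network is to let the users take turns. Superposition coding and interference alignment often do much better, but on some channels they gain almost nothing. This paper determines which channels these are.

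For two users the answer can be read off a known approximation of the capacity region. With three or more users no such approximation is available, and even the pre-log depends on arithmetic properties of the gains. Closed-form outer bounds, such as those of Tuninetti [1], ignore this arithmetic. They can certify that time division is nearly optimal, but their failure to do so does not by itself show that a better code exists. We prove that, once the two bounds of [1] are combined, it does.

### A. Problem Definition

The Gaussian interference channel with $K\ge2$ source-destination pairs (K-IFC) has outputs
$$Y_k=\sum_{j=1}^K h_{kj}X_j+Z_k,\qquad k=1,\dots,K,$$
with unit average input powers and noises $Z_k\sim\mathcal{CN}(0,1)$. The complex matrix $\mathbf H=(h_{kj})$ is constant and known to all terminals. Its diagonal entries are nonzero and its other entries are arbitrary. The capacity region $\mathcal C$ is defined as in [3], and logarithms are natural.

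Let $C_k=\log(1+|h_{kk}|^2)$. Time division achieves $\mathcal T=\{R\ge0:\sum_kR_k/C_k\le1\}$. Raising the power during each user's slot adds at most $1/e$ nats per user. For a bounded rate region $\mathcal R$, define
$$\operatorname{gap}(\mathcal R)=\min\Big\{\delta\ge0:\ \sum_k\frac{(R_k-\delta)^+}{C_k}\le1\ \text{ for all }R\in\mathcal R\Big\}.\tag{1}$$
Our goal is to estimate $\operatorname{gap}(\mathcal C)$.

We write $h_k$ for the $k$-th row of $\mathbf H$. For a row $y$, the row $y|_S$ is obtained by zeroing the entries outside $S$. The row $h_{\setminus k}$ is $h_k$ with its $k$-th entry zeroed.

### B. Past Work

For $K=2$, Etkin, Tse and Wang [5] showed that Han–Kobayashi coding [6] is within one bit of capacity. Tuninetti extended their outer bound, and that of Kramer [4], to three users [1] and to $K$ users [2]. Nam [7] obtained further bounds by mixing several types of side information.

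For $K\ge3$, the results closest to our question are the following.

a) *Channels with one degree of freedom (DoF).* A fully connected 3-IFC has one DoF if one of the six ratios $h_{ij}h_{jk}/(h_{ik}h_{jj})$, with $i,j,k$ distinct, equals one [8]. The sum-capacity of rank-one channels is known [9], [2].

b) *Channels with more than one DoF.* If none of the six ratios is real, $6/5$ DoF are achievable [10]. Almost every matrix has $K/2$ DoF [11], but fully connected real rational matrices have fewer [12]. Stotz and Bölcskei [13] bound the DoF from below by Shannon entropies of linear forms. These results fix the matrix and let the power grow.

c) *Bounded gaps at finite SNR.* Such approximations are known for many-to-one and one-to-many channels [14], for symmetric channels outside an outage set [15], and under a sufficient condition for treating interference as noise [16].

d) *Other models.* When the sources know only the network topology, the DoF-optimality of time division for all unicast message sets has a graph-theoretic characterization [17].

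To our knowledge, no published condition is both necessary and sufficient for a bounded gap to time division when $K\ge3$ and the gains are arbitrary.

### C. Contributions and Paper Organization

1) Section II gives the outer bound and the main theorem. Up to constants depending on $K$, the bound determines $\operatorname{gap}(\mathcal C)$, and so does the distance of $\mathbf H$ from an explicit cyclic structure.

2) Section III proves the difficult direction: a channel far from this structure admits codes far better than time division.

3) Section IV evaluates the condition for equal direct gains and for several examples, including the circulant channels of [1].

Section V lists open questions. Two auxiliary lemmas are proved in the Appendix.

## II. Main Result for the Gaussian K-IFC

A *tour* is a cyclic list of pairs $(k_a,T_a)$, $a=1,\dots,N$, with $k_a\in T_a\subseteq\{1,\dots,K\}$. Let $m_k$ be the number of indices $a$ with $k_a=k$. We require $m_k\le2$ for all $k$ and $m_k=1$ for some $k$. Set
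$$r_a=h_{k_a}|_{T_a},\qquad s_a=h_{k_a}|_{T_a\setminus\{k_a\}}.$$
Thus $r_a$ describes the output of destination $k_a$ once the inputs outside $T_a$ have been removed, and $s_a$ describes the remaining interference. For rows $r,s$, let
$$\varphi(r|s)=\min_{\beta\in\mathbb C}\log\big(1+|\beta|^2+\|r-\beta s\|^2\big)=\log\Big(1+\|r\|^2-\frac{|rs^H|^2}{1+\|s\|^2}\Big).$$

**Theorem 1.** *The capacity region is contained in the set $\mathcal O$ of all $R\ge0$ that satisfy, for every tour,*
$$\sum_km_kR_k\le\sum_{a=1}^N\varphi(r_{a+1}|s_a).\tag{2}$$

*Proof.* Reveal the inputs outside $T_a$ to destination $k_a$. For block length $n$, Fano's inequality gives
$$nR_{k_a}\le h(r_aX^n+Z^n)-h(s_aX^n+Z^n)+o(n).$$
Sum over $a$, and pair $F=r_{a+1}X^n+Z^n$ with $G=s_aX^n+\tilde Z^n$, where the two noises are independent. For every $\beta$,
$$h(F)-h(G)=h(F|G)-h(G|F)\le h(F-\beta G)-h(\tilde Z^n).$$
The inputs are independent and have unit power, so the right side is at most $n\log(1+|\beta|^2+\|r_{a+1}-\beta s_a\|^2)$. ∎

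Two comments on this bound:

1) The cancellation of entropies is that of [1, Th. 2] and [5]. Revealing inputs is the device of [1, Th. 1] and [4]. A repeated user already occurs in the bound on $2R_1+R_2$ in [5]. Theorem 1 only combines these ideas.

2) The tour with the single entry $(k,\{k\})$ gives $R_k\le C_k$.

The right side of (2) is small when each interference $s_a$ is, up to the noise level, an attenuated copy of the next output $r_{a+1}$. This suggests the following definition.

**Definition.** Let $\delta\ge0$. The matrix $\mathbf H$ is a *$\delta$-cascade* if either $C_k\le\delta$ for all $k$, or there are a tour and nonzero $g_1,\dots,g_N\in\mathbb C$ such that, with $\Lambda=\sum_a\log|g_a|^{-2}$:

- $|g_a|^2\le e^\delta$ and $\|s_a-g_ar_{a+1}\|^2\le e^\delta$ for all $a$;
- $|m_kC_k-\Lambda|\le\delta$ if $m_k\ge1$, and $C_k\le\delta$ if $m_k=0$.

Let $D(\mathbf H)$ be the infimum of these $\delta$.

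**Theorem 2.** *For each $K$ there is a finite constant $c_K$ such that every Gaussian K-IFC satisfies*
$$\operatorname{gap}(\mathcal C)\le\operatorname{gap}(\mathcal O)\le(2K+1)D(\mathbf H)+2K\log3,\tag{3}$$
$$D(\mathbf H)\le c_K\big(1+\operatorname{gap}(\mathcal C)\big).\tag{4}$$
*In particular, time division is within a bounded gap of capacity on a family of K-IFCs if and only if $D$ is bounded on that family.*

*Proof of (3).* The first inequality is Theorem 1. Let $\mathbf H$ be a $\delta$-cascade, let $R\in\mathcal O$, and put $\delta'=(2K+1)\delta+2K\log3$. We check the inequality in (1) with $\delta'$.

Users with $C_k\le\delta$ contribute nothing, so we may assume that some user of the tour has $R_k>\delta'$. The choice $\beta=1/g_a$ gives $\varphi(r_{a+1}|s_a)\le\log(3e^\delta|g_a|^{-2})$. Since $N\le2K$,
$$0<\sum_km_k(R_k-\delta')^+\le\Lambda+2K(\delta+\log3)-\delta'=\Lambda-\delta.$$
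Every user of the tour has $m_kC_k\ge\Lambda-\delta$. Hence $\sum_k(R_k-\delta')^+/C_k\le1$. ∎

Inequality (4) is proved in Section III. We note the following.

1) The theorem needs no symmetry, no outage set and no Diophantine condition. The link strengths may have unrelated orders of magnitude.

2) It is also a coding theorem. If $\mathcal O$ leaves room for a large improvement over time division, then a fixed fraction of that improvement, as measured by (1), is achievable.

3) When the gap is bounded, each $C_k$ is within a constant of $0$, $\Lambda/2$ or $\Lambda$.

4) When the gap is large, the theorem determines its order only. It does not give $\mathcal C$ to within an additive constant.

## III. Necessity of the Cascade Structure

We start from the point where one user transmits at capacity, and try to beat time division by adding discrete signals of low rate. If every attempt fails, convex duality gives one entropy inequality valid for all such signals. We then test this inequality on signals that collide in a prescribed linear combination. The tests force the rows of $\mathbf H$ to form a cascade.

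### A. Levels

Suppose that (4) fails for some $K$. Then there is a sequence of channels, indexed by $\nu$, with
$$D/E\to\infty,\qquad E:=1+\operatorname{gap}(\mathcal C).$$
Fix a nonprincipal ultrafilter on the indices $\nu$. Gains, powers and signal values now denote sequences. A relation between sequences holds if it holds on a set in the ultrafilter, and $\lim$, $O(\cdot)$ and $o(\cdot)$ are understood in this sense. Any two real sequences are then comparable, and every bounded sequence has a limit.

Real sequences modulo those that are $O(E)$ form a totally ordered real vector space. The *level* $\ell(x)$ of a scalar or vector $x$ is the class of $\log\|x\|^2$ in this space, with $\ell(0)=-\infty$. For a scalar $g$, and because $E\ge1$,
$$\ell(gx)=\ell(g)+\ell(x),\qquad\ell(x+x')\le\max\{\ell(x),\ell(x')\}.$$
Call $x$ *negligible* if $\ell(x)\le0$, and call $g$ a *unit* if $\ell(g)=0$.

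The *depth* of user $j$ in a row $y$ is $d_j(y)=\max\{\ell(y_j),0\}$. Write $y\sim v$ if $y-gv$ is negligible for some unit $g$. This equivalence relation preserves depths and passes to restrictions.

Let $L_k=d_k(h_k)$, which is the class of $C_k$. Users with $L_k=0$ have $C_k=O(E)$. If all users are of this kind, then $D=O(E)$, a contradiction. Otherwise, silence these users and drop them from the notation. We will construct a tour of the remaining users and nonzero scalars $g_a$ with
$$\ell(g_a)\le0,\qquad\ell(s_a-g_ar_{a+1})\le0,\qquad m_kL_k=-\sum_a\ell(g_a)\tag{5}$$
for all $a$ and $k$. This again gives $D=O(E)$, and so proves (4).

### B. Probes

A *probe* consists of independent finite-valued random variables $A_j$ and vectors $U_j=u_j(A_j)\in\mathbb C^m$ whose values have level at most zero. The dimension $m$ and the laws of the $A_j$ do not depend on $\nu$.

For a row $y$, let $[y]$ be the random variable $\sum_jy_jU_j$ taken modulo negligible vectors. Let $\eta(y)$ be its entropy, and define
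$$\rho_k=\eta(h_k)-\eta(h_{\setminus k})=I(A_k;[h_k]),\qquad\Delta(y)=\sum_j\eta(y|_{\{j\}})-\eta(y).$$
Thus $\Delta(y)$ is the entropy lost by adding the users' signals. Both $\eta$ and $\Delta$ are invariant under $\sim$. If $y'$ is $y$ with entry $j$ zeroed, independence and data processing give
$$\Delta(y)-\Delta(y')=\eta(y|_{\{j\}})-I(A_j;[y])\ge0.\tag{6}$$
Equality holds in (6) if $d_j(y)=0$ or if $A_j$ is a function of $[y]$.

The first auxiliary lemma turns a probe into scalar channel inputs. It is a finite-SNR relative of [13, Prop. 1], and its proof uses a random projection in the manner of Marstrand [18].

**Lemma 3.** *Fix a probe, finitely many rows and finitely many positive levels. There is a sequence of integers $n$ with $E=o(n)$, and with $n=o(\gamma)$ whenever $\gamma$ represents one of these levels, for which the following holds. There are independent finite-valued scalars $V_j$, with $|V_j|^2\le1/2$, such that each given row $y$ satisfies*
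$$h\Big(\sum_jy_jV_j+Z\Big)-h(Z)=n\eta(y)+o(n).$$

The second lemma supplies probes that recognize a given row. Its bits are biased so that a sum and a difference have different entropies, a phenomenon studied in [19]. We write $o_\varepsilon$ for estimates as $\varepsilon\to0$.

**Lemma 4.** *Let $|S|\ge2$, and let $v$ be supported on $S$ with positive depths there. For each $\varepsilon\in(0,1)$ there are a number $J=J(\varepsilon)>0$ and a probe, with the users outside $S$ silent, such that for every row $y$:*

*(a) If $j\in S$ and $d_j(y)\ge d_j(v)$, then $A_j$ is a function of $[y]$, unless $y$ and $v$ have the same depths on all of $S$.*

*(b) If $y$ and $v$ have the same depths on $S$, then*
$$\Delta(y)=H(A_S\,|\,[y])=J\cdot\mathbf 1\{y|_S\sim v\}+o_\varepsilon(J).$$

### C. A Layered Coding Scheme

Fix a user $b$. Let $0=\tau_0<\tau_1<\dots<\tau_Q=L_b$ list zero and the distinct levels $\ell(h_{kb})$ that lie in $(0,L_b]$. Then $Q\le K$. Choose $1/2=p_0>\dots>p_Q>0$ with $\log(1/p_q)$ in the class $\tau_q$, and put $\sigma_{k,q}^2=1+|h_{kb}|^2p_q$.

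For $q\ge1$, each destination $k$ with $\ell(h_{kb})\ge\tau_q$ defines a *window of layer $q$*. This is the pair of rows
$$t=h_k/\sigma_{k,q-1},\qquad f=h_k/\sigma_{k,q},$$
called its *top* and its *floor*. Every layer has a window, namely the one with $k=b$. By construction,
$$d_b(t)=\tau_{q-1},\qquad d_b(f)=\tau_q,\qquad t=gf\ \text{ with }\ \ell(g)=-(\tau_q-\tau_{q-1}).\tag{7}$$
Finally, let $\lambda_j=\lim\min\{C_b/C_j,K+1\}$.

**Lemma 5.** *The windows can be given real weights $w\ge0$, with sum one in each layer, so that every probe satisfies*
$$\sum_j\lambda_j\rho_j\le\sum_{\rm windows}w\,\big(\eta(f)-\eta(t)\big).\tag{8}$$

*Proof.* Fix a probe, and let $\mu_q$ be the maximum of $\eta(f)-\eta(t)$ over the windows of layer $q$. Let $q(k)$ be the last layer in which destination $k$ has a window, or zero if there is none. Put
$$\sigma_k^2=1+|h_{kb}|^2(p_{q(k)}-p_Q).$$
Then $\sigma_k$ is a unit, because either $q(k)=Q$ or $\ell(h_{kb})\le\tau_{q(k)}$. Apply Lemma 3 to all tops and floors, to the rows $h_k/\sigma_k$ and $h_{\setminus k}/\sigma_k$, and to the levels $\tau_q-\tau_{q-1}$.

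Use superposition coding with independent i.i.d. codebooks and inputs
$$X_j=V_j\quad(j\ne b),\qquad X_b=V_b+\sum_{q=1}^QG_q,\qquad G_q\sim\mathcal{CN}(0,p_{q-1}-p_q).$$
These inputs meet the power constraints. Destination $k$ decodes $G_1,\dots,G_{q(k)}$ successively and treats everything else as noise. During these steps only, it adds Gaussian noise of variance $|h_{kb}|^2p_Q$. It can therefore decode $G_q$ at rates up to
$$h(h_kV+\sigma_{k,q-1}Z)-h(h_kV+\sigma_{k,q}Z)\ge\log\frac{p_{q-1}}{p_q}-n\mu_q-o(n).$$
The right side is positive, since $n=o(\log(p_{q-1}/p_q))$.

After subtracting these layers, destination $k$ sees $h_kV+\sigma_kZ$ and decodes $V_k$ at rate $n\rho_k-o(n)$. Since $\log(p_0/p_Q)=C_b+O(E)$, we obtain an achievable point with
$$R_b\ge C_b+n\Big(\rho_b-\sum_q\mu_q\Big)-o(n),\qquad R_j\ge n\rho_j-o(n)\quad(j\ne b).$$
By (1), $\sum_j(C_b/C_j)(R_j-E)^+\le C_b$. Truncate the coefficients at $K+1$, subtract $C_b$, divide by $n$ and take the limit. This gives
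$$\sum_j\lambda_j\rho_j\le\sum_q\mu_q.\tag{9}$$

It remains to replace the maxima by fixed averages. A *selection* is a choice of one window in each layer. To a probe, associate the vector indexed by selections whose entries are
$$\sum_j\lambda_j\rho_j-\sum_{\rm selected}\big(\eta(f)-\eta(t)\big).$$
By (9), none of these vectors lies in the open positive orthant. Their set is closed under addition, because concatenating independent probes adds all entropies. Its convex hull therefore also misses the orthant: otherwise a rational convex combination, and hence an integer combination, would lie in it.

A separating hyperplane now gives a probability distribution on selections under which all these vectors have nonpositive mean. Its marginals are the weights $w$. ∎

From now on we discard the windows of weight zero.

**Lemma 6.** *For every user $j$ we have $\lambda_jL_j=L_b$. For a window of layer $q$, the interval $[d_j(t),d_j(f))$ has length $\tau_q-\tau_{q-1}$ and lies in $[0,L_j)$. These intervals cover each point of $[0,L_j)$ with total weight exactly $\lambda_j$.*

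*Proof.* For $0\le x<L_j$, let user $j$ send a fair bit times a scalar of level $-x$, and silence the others. Then $\eta(y)=\mathbf 1\{d_j(y)>x\}\log2$. By (8), the point $x$ is covered with weight at least $\lambda_j$.

The total weight is $Q\le K$. Hence $\lambda_j\le K$, and so $\lambda_j=\lim C_b/C_j$. By (7), each interval has length at most $\tau_q-\tau_{q-1}$. Cutting at the finitely many endpoints and adding weighted lengths gives $\lambda_jL_j\le L_b$.

The same argument with $b$ and $j$ exchanged gives $1/\lambda_j\le K$ and $L_b/\lambda_j\le L_j$. Thus all the comparisons of lengths and covering weights are equalities. ∎

Now choose $b$ with the largest $L_b$, so that all $\lambda_j\ge1$. The entropy $\eta(y|_{\{j\}})$ depends only on $d_j(y)$ and vanishes at depth zero. By Lemma 6, the following sum telescopes:
$$\sum w\,\big(\eta(f|_{\{j\}})-\eta(t|_{\{j\}})\big)=\lambda_j\,\eta(h_j|_{\{j\}})\le\lambda_jH(A_j).$$
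Sum over $j$ and use (8). Every probe then satisfies
$$\sum_{\rm windows}w\,\big(\Delta(f)-\Delta(t)\big)\le\sum_j\lambda_jH(A_j\,|\,[h_j]).\tag{10}$$

### D. Matching Consecutive Layers

Layers are now read cyclically, so layer $1$ follows layer $Q$. We say that user $j$ *finishes* at a floor $f$ if $d_j(f)=L_j$. We first match depths across layers, and then rows.

**Lemma 7.** *The depths of a top or floor depend only on its layer. If user $j$ finishes in layer $q$, its top depth in layer $q+1$ is zero. Otherwise that depth equals its floor depth in layer $q$. Moreover, $\lambda_j\in\{1,2\}$ and user $j$ finishes in exactly $\lambda_j$ layers. If $\lambda_j=2$, one of them is layer $Q$.*

*Proof.* For $j=b$ this follows from (7). Let $j\ne b$, $S=\{b,j\}$ and $\mathbf d(y)=(d_b(y),d_j(y))$. By Lemma 6, each window is a weighted segment of slope one, from $\mathbf d(t)$ to $\mathbf d(f)$, in the rectangle $[0,L_b]\times[0,L_j]$.

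*Claim: at any point other than $\mathbf d(h_b)$ and $\mathbf d(h_j)$, the weight that ends is at most the weight that starts.*

We may assume that the point is $\mathbf d(f)$ for some floor $f$. Let $i\in S$ have the smaller depth in $f$. Let $x$ be the largest depth of user $i$, among all tops and floors, that is smaller than $d_i(f)$. Choose $z$ with $\ell(z)=-x$. Take the probe of Lemma 4 for $v=zf|_S$ and multiply its vectors by $z$. A row $y$ then acts as $zy$ did before.

The right side of (10) vanishes by Lemma 4(a). Suppose that a top or floor $y$ has $\mathbf d(y)\ne\mathbf d(f)$. Then either $d_i(zy)=0$, or $A_i$ is determined by Lemma 4(a). In both cases $\Delta(y)=0$ by (6).

Divide (10) by $J$ and let $\varepsilon\to0$. By Lemma 4(b), the floors $y$ with $zy|_S\sim v$ weigh at most as much as the tops with this property. The same $z$ serves all floors at the given point, so summing over equivalence classes proves the claim.

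The point $\mathbf d(h_b)$ has abscissa $L_b$, and $\mathbf d(h_j)$ has height $L_j$. So the weight carried by a line of slope one is nondecreasing until the line leaves the rectangle. A line that carries weight must leave at one of these two points, so at most two lines are used. By Lemma 6, the total weight is $1$ over each abscissa in $[0,L_b)$ and $\lambda_j$ at each height in $[0,L_j)$.

- CASE 1: $L_j=L_b$ and the diagonal is used. Then $\lambda_j=1$. Suppose that a second line lies below the diagonal. Both weights are nondecreasing functions of the abscissa and sum to one, so both are constant. The second vanishes at abscissa zero, a contradiction. A line above the diagonal is excluded by symmetry. Thus only the diagonal is used.

- CASE 2: otherwise. A line carrying weight at abscissa zero starts at a height $y_0\ge0$ and leaves at abscissa $x_1=L_j-y_0<L_b$. It must leave at $\mathbf d(h_j)$, so it is unique. It therefore has weight one over $[0,x_1)$, at heights $[y_0,L_j)$. The second line has weight one exactly over $[x_1,L_b)$. If $y_0>0$, the covering condition forces $\lambda_j=1$, and the second line has heights $[0,y_0)$. If $y_0=0$, it forces the second line to have heights $[0,L_j)$, and $\lambda_j=2$.

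All the assertions can be read off these three configurations. ∎

Let $S_q$ be the set of users that do not finish in layer $q$.

**Lemma 8.** *For every row $v$, the floors of layer $q$ with $f|_{S_q}\sim v$ have the same total weight as the tops of layer $q+1$ with $t\sim v$.*

*Proof.* We first prove a statement about all layers together.

*Claim: let $v$ be supported on a nonempty set $S$, with $0<d_j(v)<L_j$ on $S$. Then the floors with $f|_S\sim v$ and the tops with $t|_S\sim v$ have equal weight.*

We use induction on $\sum_{j\in S}d_j(v)$. Only finitely many values of this sum arise from tops and floors, and the claim is trivial for other values.

By Lemma 7, the floors and the tops having the same depths as $v$ on $S$ have equal total weight. This settles $|S|=1$. For $|S|\ge2$, it shows that it suffices to prove, for each $v$ with these depths, that the floor weight is at most the top weight.

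Use the probe of Lemma 4 for $v$. The right side of (10) vanishes by part (a). Möbius inversion gives
$$\Delta(y)=\sum_{\emptyset\ne T\subseteq S}M_T(y),\qquad M_T(y)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\Delta(y|_{T'}).$$
The term $M_T(y)$ depends only on the class of $y|_T$. By (6) and Lemma 4(a), it vanishes if some $j\in T$ has $d_j(y)=0$ or $d_j(y)>d_j(v)$.

By the induction hypothesis, all other terms cancel between floors and tops in (10), except those where $T=S$ and $y$ has the same depths as $v$ on $S$. For such $y$, Lemma 4(a) and (6) give $\Delta(y|_{T'})=0$ for all $T'\subsetneq S$. Hence $M_S(y)=\Delta(y)$. Apply Lemma 4(b), divide by $J$ and let $\varepsilon\to0$. This proves the claim.

The tops of layer $q+1$ have depth zero outside $S_q$, so the lemma is immediate if $S_q$ is empty. Otherwise $S_q$ contains a user with $\lambda_j=1$. For $q<Q$ take $j=b$, and for $q=Q$ use the last assertion of Lemma 7. The intervals of this user in different layers are disjoint, so its depth identifies the layer of a floor, and likewise of a top. The claim with $S=S_q$ now gives the lemma. ∎

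The next lemma produces a decoding order within each layer. It resembles the dichotomy in index coding [20], where either the messages can be decoded one after another or a cycle permits a saving.

**Lemma 9.** *Let $f$ be a floor of layer $q$ and let $S\supsetneq S_q$. Then $h_k|_S\sim f|_S$ for some $k\in S\setminus S_q$.*

*Proof.* If $S=\{k\}$, both rows have depth $L_k$ and are equivalent. Otherwise use the probe of Lemma 4 for $v=f|_S$. By Lemma 8, the left side of (10) equals
$$\sum_{q'}\ \sum_{f'\text{ in layer }q'}w\,\big(\Delta(f')-\Delta(f'|_{S_{q'}})\big).$$
Every term is nonnegative by (6). By Lemma 4, $\Delta(f)=J+o_\varepsilon(J)$ and $\Delta(f|_{S_q})=0$. So the sum is at least $wJ+o_\varepsilon(J)$, where $w>0$ is the weight of $f$.

Each $k\in S$ has $d_k(h_k)\ge d_k(v)$. If no $k\in S$ satisfied $h_k|_S\sim v$, Lemma 4 would make the right side of (10) equal to $o_\varepsilon(J)$, a contradiction. The user $k$ so obtained has $d_k(f)=L_k$, so $k\notin S_q$. ∎

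### E. Construction of the Tour

Given a floor $f$ of layer $q$, start from the set of all users and apply Lemma 9 repeatedly, each time removing the user found. This produces a list of pairs $(k,T)$ with
$$h_k|_T\sim f|_T.\tag{11}$$
There is one pair for each user that finishes in layer $q$. The first set $T$ contains all users, and the set left at the end is $S_q$. The list is empty if no user finishes.

Choose any window $(t_1,f_1)$ of layer $1$. By Lemma 8 we can successively choose windows $(t_q,f_q)$ of the other layers with
$$f_q|_{S_q}\sim t_{q+1}\tag{12}$$
for $q<Q$. Relation (12) also holds for $q=Q$. Indeed, user $b$ finishes in layer $Q$, so (11) gives $f|_{S_Q}\sim h_b|_{S_Q}$ for every floor $f$ of that layer. By Lemma 8, every top of layer $1$ lies in this same class.

Concatenate the lists of $f_1,\dots,f_Q$. By Lemma 7 the result is a tour, with $m_j=\lambda_j$ and $m_b=1$. Consider two cyclically consecutive entries $a$ and $a+1$.

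- If $a$ is not last in its list, (11) gives $s_a\sim r_{a+1}$. We take $g_a$ to be the corresponding unit.

- Suppose that $a$ is last in the list of layer $q$, and let $q'$ be the next layer with a nonempty list. Then $s_a\sim f_q|_{S_q}\sim t_{q+1}$ and $f_{q'}\sim r_{a+1}$. Apply (7) and (12) in turn through the layers $q+1,\dots,q'$. This makes $s_a-g_ar_{a+1}$ negligible, where $-\ell(g_a)$ is the sum of $\tau_i-\tau_{i-1}$ over these layers. The errors remain negligible because all multipliers have level at most zero.

Each layer is traversed exactly once around the tour. Therefore
$$-\sum_a\ell(g_a)=L_b=\lambda_jL_j=m_jL_j$$
for every $j$. This establishes (5) and completes the proof of Theorem 2. ∎

## IV. Evaluation of the Condition

In this section asymptotic notation has its ordinary meaning.

### A. Equal Direct Gains

Let $h_{kk}=\sqrt P$ for all $k$, with $P\ge1$, and let $C_\Sigma$ be the sum-capacity. From (1),
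$$\operatorname{gap}(\mathcal C)\le C_\Sigma-\log(1+P)\le K\operatorname{gap}(\mathcal C).$$
Theorem 2 thus determines the order of the sum-rate gain over time division. Indices below are taken modulo $K$.

**Corollary 10.** *A family of such channels has $C_\Sigma=\log P+O(1)$ if and only if there is a constant $M$ with the following property. Each channel, after relabeling its users, admits $g_1,\dots,g_K$ with*
$$|g_k|\le M,\qquad M^{-1}\le\sqrt P\,|g_1\cdots g_K|\le M,$$
*such that the products $\psi_{k,i}=\sqrt P\,g_k\cdots g_{k+i-1}$ satisfy*
$$|\psi_{k,i}|\le M\quad\text{or}\quad|h_{k,k+i}-\psi_{k,i}|\le M\tag{13}$$
*for all $k$ and all $1\le i<K$.*

*Proof.* By Theorem 2 we must show that this property is equivalent to boundedness of $D$.

Suppose that all the channels are $\delta$-cascades. If $\log(1+P)\le2\delta$, take $g_k=1$. Otherwise all $m_k$ are positive and equal, hence equal to one. Relabel so that $k_a=a$. Iterating $s_k=g_kr_{k+1}+O(1)$ shows that entry $k+i$ of $r_k$ is $\psi_{k,i}+O(1)$. This entry is either zero or $h_{k,k+i}$, which gives (13). The relation $\Lambda=\log P+O(1)$ gives the condition on $g_1\cdots g_K$.

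Conversely, take $k_a=a$ and $T_k=\{k\}\cup\{k+i:|\psi_{k,i}|>M\}$. With $\psi_{k,0}=\sqrt P$, entry $k+i$ of $r_k$ is $\psi_{k,i}+O(1)$. So $s_k-g_kr_{k+1}$ is bounded outside position $k$. At position $k$ it equals $-\sqrt P\,g_1\cdots g_K+O(1)$, which is also bounded. Since $\Lambda=\log P+O(1)$, $D$ is bounded. ∎

In words, the users sit on a circle, and one full turn attenuates a signal to the noise level. Each cross gain must match the product of the attenuations along its arc whenever that product is above the noise. The remaining cross gains are arbitrary.

### B. Gains That Scale as Powers of the SNR

**Corollary 11.** *Let $h_{kj}=a_{kj}P^{\alpha_{kj}/2}$ with fixed $a_{kj}\in\mathbb C$ and $\alpha_{kj}\in\mathbb R$, where $a_{kk}\ne0$ and $\alpha_{kk}>0$. As $P\to\infty$, $\operatorname{gap}(\mathcal C)$ is either $O(1)$ or $\Theta(\log P)$.*

*Proof.* Each $C_k$ and each term of (2) is the logarithm of a ratio of finite linear combinations of powers of $P$. It therefore equals $c\log P+O(1)$ for some $c\ge0$. Let $\mathcal O_\infty$ and $\mathcal T_\infty$ be the polytopes defined by these pre-logs.

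The regions $\mathcal O$ and $\mathcal T$ are within a bounded gap of $(\log P)\mathcal O_\infty$ and $(\log P)\mathcal T_\infty$. Hence $\operatorname{gap}(\mathcal O)$ is $O(1)$ if $\mathcal O_\infty\subseteq\mathcal T_\infty$, and $\Theta(\log P)$ otherwise. Theorem 2 transfers this to $\mathcal C$. ∎

So for these channels, whenever time division achieves the generalized DoF region, it is within a bounded gap of capacity.

### C. Examples

**Circulant channels.** The numerical study in [1] concerns
$$\mathbf H=\sqrt P\begin{pmatrix}1&x&y\\y&1&x\\x&y&1\end{pmatrix}.$$
Let $P\to\infty$, with $x$ and $y$ allowed to depend on $P$. Then $C_\Sigma=\log P+O(1)$ if and only if, for all large $P$ and after possibly exchanging $x$ and $y$,
$$y=x^2+O(P^{-1/2})\qquad\text{and}\qquad\big(|x|\asymp1\ \text{ or }\ |x|\asymp P^{-1/6}\big),$$
with uniform constants.

Sufficiency follows from Corollary 10 with $g=(x,x,P^{-1/2})$ or $g=(x,x,x)$. For necessity, suppose first that $\sqrt P|g_k|\le M$ for some $k$. The other two factors then have order one and equal $x+O(P^{-1/2})$. If there is no such $k$, all three factors equal $x+O(P^{-1/2})$, and their product forces $|x|\asymp P^{-1/6}$. In both cases (13) with $i=2$ gives the condition on $y$. For the fully symmetric channel $x=y$, the condition reduces to $x=1+O(P^{-1/2})$.

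**Both genie arguments are needed.** Let $u=P^{-1/4}$ and
$$\mathbf H=\sqrt P\begin{pmatrix}1&u&u\\u&1&1\\u&2&1\end{pmatrix}.$$
Corollary 10 with $g=(u,1,u)$ gives $C_\Sigma=\log P+O(1)$. Direct evaluation shows that each of the two bounds of [1], taken alone, is at least $\frac32\log P-O(1)$ here.

**A user that appears twice.** Let $h_{11}=h_{22}=P$, and let the other seven gains of a 3-IFC equal $\sqrt P$. Take the tour
$$(1,\{1,2,3\}),\quad(3,\{2,3\}),\quad(2,\{1,2,3\}),\quad(3,\{1,3\})$$
with $g=(1,P^{-1/2},1,P^{-1/2})$. It gives $R_1+R_2+2R_3\le2\log P+O(1)$. Time division is within a bounded gap of the whole capacity region, although $C_3$ is only about half of $C_1$ and $C_2$.

## V. Conclusions

For every single-antenna complex Gaussian K-IFC, the combined genie bound determines the loss of time division up to constants depending only on $K$. The loss is bounded exactly on families of cascades with bounded $\delta$. The best value of $c_K$ remains open, as does the corresponding characterization for multiple antennas.

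## Appendix

*Proof of Lemma 3.* For each given row $y$, consider the finitely many differences between values of $\sum_jy_jU_j$. Choose a constant $c$ such that the negligible differences, and all values of the $U_j$, have norm at most $e^{cE}$. Choose $\gamma$ with $\gamma/E\to\infty$ such that all other differences have norm at least $e^\gamma$. Take $\gamma$ no larger than fixed representatives of the given levels. Then $n=\lceil\sqrt{\gamma E}\rceil$ satisfies $E=o(n)$ and $n=o(\gamma)$.

Let $\tilde U_j\in\mathbb C^{mn}$ consist of $n$ independent copies of $U_j$. The vector $\sum_jy_j\tilde U_j$ takes $e^{O(n)}$ values. Group them into classes according to the $n$ copies of $[y]$, so that the class has entropy $n\eta(y)$. Values in one class are within distance $\sqrt n\,e^{cE}$, and values in different classes are at least $e^\gamma$ apart.

For $\theta$ uniform on the unit sphere of $\mathbb C^{mn}$ and any $x\ne0$,
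$$\Pr\big[|\theta^Hx|^2\le e^{-\gamma}\|x\|^2\big]\le mn\,e^{-\gamma}.$$
Since $n=o(\gamma)$, a union bound gives one $\theta$ with $|\theta^Hx|\ge e^{\gamma/2}$ for all differences $x$ between distinct classes, for all the given rows. Put
$$V_j=\frac{e^{-cE}}{\sqrt{2n}}\,\theta^H\tilde U_j.$$
Then $|V_j|^2\le1/2$. Values of $\sum_jy_jV_j$ in one class are within distance one, while the distance between classes tends to infinity.

Let $Y=\sum_jy_jV_j+Z$. Nearest-neighbor decoding recovers the class from $Y$ with error probability $o(1)$. Fano's inequality then gives $I(\text{class};Y)=n\eta(y)-o(n)$. The bound on the diameter of a class gives $I(V;Y\,|\,\text{class})\le\log2$. These two terms add up to $h(Y)-h(Z)$. ∎

*Proof of Lemma 4.* Let $a\in S$ have the largest depth in $v$. Define vectors $u_j\in\mathbb C^{|S|}$ by requiring, for all $y$,
$$\sum_{j\in S}y_ju_j=\Big(\frac{y_a}{v_a},\ \Big(y_j-\frac{y_av_j}{v_a}\Big)_{j\in S\setminus\{a\}}\Big).$$
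Every $u_j$ has level at most zero. The displayed vector is negligible exactly when $y|_S-gv$ is negligible for some $g$ with $\ell(g)\le0$.

Let $U_j=A_ju_j$ for independent bits $A_j$, $j\in S$. Two words $x,x'\in\{0,1\}^S$ give the same value of $[y]$ exactly when, for some $g$ with $\ell(g)\le0$,
$$(x_i-x_i')y_i-gv_i\ \text{ is negligible for all }i\in S.\tag{14}$$
Suppose that (14) holds with $x_j\ne x_j'$ and $d_j(y)\ge d_j(v)$. Coordinate $j$ forces $g$ to be a unit. Every coordinate $i$ then gives $x_i\ne x_i'$ and $d_i(y)=d_i(v)$. This proves (a).

Now let $y$ have the same depths as $v$ on $S$. Part (a), applied to $y|_{\{j\}}$, gives $\eta(y|_{\{j\}})=H(A_j)$. Hence $\Delta(y)=H(A_S\,|\,[y])$. The preceding argument also shows that a word can be confused only with its complement. The two constant words are confused exactly when $y|_S\sim v$.

Choose the odds $\Pr[A_j=1]/\Pr[A_j=0]$ to be $\varepsilon$ for $j\ne a$ and $\varepsilon^{1-|S|}$ for $j=a$. The constant words then have a common probability $\pi$, and confusing them loses entropy $J=2\pi\log2$. Any other word $x$ and its complement $\bar x$ satisfy
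$$\Pr[x]\Pr[\bar x]=\pi^2,\qquad\frac{\Pr[x]}{\Pr[\bar x]}=\varepsilon^{\,2\sum_{j\ne a}(x_j-x_a)}.$$
The exponent is nonzero, so the two probabilities are $\pi\varepsilon^{i}$ and $\pi\varepsilon^{-i}$ for some integer $1\le i<|S|$. Confusing this pair loses entropy at most
$$\pi\varepsilon^i\big(1+\log(1+\varepsilon^{-2i})\big)=o_\varepsilon(J).$$
Summing over the finitely many pairs proves (b). ∎
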